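\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability of a Two-Relay Cooperative Random Access System on the Collision Channel by Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two buffered relays can help saturated users deliver packets over a slotted collision channel, provided that the relay queues remain stable. Papadimitriou, Pappas, Traganitis and Angelakis derived necessary and sufficient stability conditions for this system, without user clustering, from two auxiliary systems that send dummy packets. We give a short direct proof, for transmission and link success probabilities strictly between zero and one. A transmitting relay blocks both the arrivals and the departures of the other relay, so the pair of queue lengths is a reversible Markov chain with a product-form invariant measure. Stability then amounts to the convergence of two geometric series. This yields their thresholds on the relay transmission probabilities, their stability region tested at the arrival rates of the auxiliary systems, and the exact throughput per user. Tested at the actual arrival rates, the region is sufficient for stability. It is also necessary when the two relay transmission probabilities sum to at most one, but not in general.
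\end{abstract}

\section{Introduction}

In network-level cooperation, a relay stores a packet that missed its destination and forwards it later. When two relays share a random access channel, the service of each depends on whether the other has a packet to send. Such interacting queues rarely have an explicit joint distribution, so their stability is usually studied by indirect methods. This paper concerns a two-relay system whose joint distribution can simply be written down.

\subsection{Related Work}

The stability of two slotted ALOHA queues with external arrivals goes back to Tsybakov and Mikhailov~\cite{TM}. Rao and Ephremides~\cite{RE} introduced the method of dominant systems, in which an empty queue sends dummy packets. For one relay assisting saturated users, Pappas, Traganitis and Ephremides~\cite{PTE} found the stability threshold from the balance equations of a one-dimensional chain.

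The two-relay system and its stability conditions are due to Papadimitriou, Pappas, Traganitis and Angelakis~\cite{PPTA}. Their argument is the only one we know of for this model. It solves a one-dimensional chain in each of two dominant systems, applies Little's law and Loynes' theorem, and returns to the original system by a sample-path comparison and an indistinguishability argument. The joint distribution is regarded there as intractable, and the throughput is only bounded.

Later work treats variants of the model. Dimitriou and Pappas~\cite{DP} place adaptive relays on a separate channel. They prove stability by dominant systems and note that the drift criteria for walks in the quarter plane~\cite{FMM} give another route. Saxena, Dimitriou and Kapodistria~\cite{SDK} use Lyapunov functions for shortest-queue routing. Both papers reach the joint distribution through boundary value problems or series expansions.

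Our tool, detailed balance, is classical~\cite{Kelly}. Product forms have long been used for packet radio and other systems with interference~\cite{BT,vDV}, and for two queues that share a resource~\cite{WDM}. The one-dimensional weights below are those found in~\cite{PTE,PPTA}. What we add is the observation that their product solves the original two-relay chain.

\subsection{Contribution}

We prove the stability theorem of~\cite{PPTA}, which concerns the collision channel without clustering, from one detailed balance identity. The only outside result used is the convergence theorem for countable Markov chains. The proof needs no comparison between systems, no Loynes' theorem, no Little's law and no Lyapunov function. It gives necessity and sufficiency together, including the case of equality at a threshold.

The arrival rates at the relays are determined by the protocol, so a statement about a region of rates must say which rates are meant. In~\cite{PPTA}, each half of the region is tested at the rates of the corresponding dummy-packet system, and Theorem~\ref{thm:main} is stated in the same way. We also determine what remains true at the actual rates.

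Section~\ref{sec:model} fixes the model. The proof of the theorem occupies Sections~\ref{sec:rates} and~\ref{sec:stab}. Sections~\ref{sec:each} and~\ref{sec:thr} contain complements that this proof does not use: the stability of each relay separately, the throughput, and the actual arrival rates. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Network Model}

The model is that of~\cite{PPTA}. There are $N\ge1$ saturated users, two relays $R_1,R_2$ with infinite buffers and no traffic of their own, and a destination $d$. In each slot, user $i$ transmits with probability $q_i$. Relay $R_k$ transmits with probability $\theta_k$ (written $q_{R_k}$ in~\cite{PPTA}) if its queue is nonempty, and is silent otherwise.

A user's packet that misses $d$ is stored by a relay that decodes it. If both relays decode it, a fair coin decides which one keeps it. A relay keeps a packet until $d$ decodes it. Acknowledgements are immediate and reliable.

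Throughout, $k\in\{1,2\}$ and $l=3-k$ is the other index. The queue lengths at the start of slot $t$ are $Q^t=(Q_1^t,Q_2^t)$, and the initial state is fixed but arbitrary.

\subsection{Physical Layer Model}

If two or more nodes transmit in a slot, nothing is received. If node $i$ transmits alone, node $j$ decodes the packet with probability $p_{ij}$. Access decisions and link outcomes are independent across nodes, links and slots.

We assume throughout that all $q_i$, $\theta_k$ and $p_{ij}$ lie in $(0,1)$. This is the setting of~\cite{PPTA}: Rayleigh fading gives $0<p_{ij}<1$, the formulas for the region there divide by $\theta_k$, $1-\theta_k$ and $1-q_i$, and a user with $q_i=0$ can be deleted.

Define
\begin{equation}\label{eq:ab}
a_k=\sum_{i=1}^N q_i(1-p_{id})\,p_{iR_k}\Bigl(1-\frac{p_{iR_l}}2\Bigr)\prod_{j\ne i}(1-q_j),
\qquad
b_k=p_{R_kd}\prod_{i=1}^N(1-q_i).
\end{equation}
Thus $a_k$ is the probability that $R_k$ gains a packet, given that both relays are silent. Likewise, $b_k$ is the probability that $R_k$ delivers a packet, given that it transmits and $R_l$ is silent. Put
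\begin{equation}\label{eq:m}
m_k=\frac{a_k}{a_k+b_k},\qquad \rho_k=\frac{a_k(1-\theta_k)}{\theta_kb_k},\qquad \tau_k=\min(m_k,\theta_k).
\end{equation}
The number $m_k$ is the threshold $q_{R_k,min}$ of~\cite[Eq.~(19)]{PPTA}. We will use
\begin{equation}\label{eq:id}
a_k(1-m_k)=b_km_k,\qquad\qquad \rho_k<1\iff\theta_k>m_k .
\end{equation}

\subsection{Queue Stability}

As in~\cite{PPTA}, stability is meant in the sense of Szpankowski~\cite{Szp}.

\begin{definition}
Queue $k$ is \emph{stable} if $Q_k^t$ converges in distribution to a finite random variable. It is \emph{substable} if $\lim_{n\to\infty}\liminf_{t\to\infty}\Pr(Q_k^t<n)=1$, and \emph{unstable} if it is not substable.
\end{definition}

A stable queue is substable. The convergence theorem~\cite[Sec.~6.4]{GS} says the following about an irreducible aperiodic chain on a countable set, with transition matrix $P$. If the chain has a stationary distribution $\pi$, then $P^t(x,y)\to\pi(y)$ for all $x,y$. If it has none, then $P^t(x,y)\to0$ for all $x,y$. We use it in the following standard form.

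\begin{lemma}\label{lem:rev}
Suppose that such a chain satisfies $w(x)P(x,y)=w(y)P(y,x)$ for a positive function $w$, and let $W=\sum_yw(y)$. Then $P^t(x,y)\to w(y)/W$, where the limit is read as $0$ if $W=\infty$.
\end{lemma}

\begin{proof}
If $W<\infty$, summing the identity over $x$ shows that $w/W$ is stationary. Conversely, suppose that a stationary distribution $\pi$ exists. Iterating the identity gives $w(x)P^t(x,y)=w(y)P^t(y,x)$, and letting $t\to\infty$ gives $w(x)\pi(y)=w(y)\pi(x)$. Choose $x$ with $\pi(x)>0$ and sum over $y$ to get $W<\infty$. So there is no stationary distribution when $W=\infty$.
\end{proof}

\section{Analysis}

\subsection{Computation of Arrival and Service Rates}\label{sec:rates}

\subsubsection{The original system}
Let $s_k(n)$ be the probability that $R_k$ is silent when it holds $n$ packets, so $s_k(0)=1$ and $s_k(n)=1-\theta_k$ for $n\ge1$. At most one packet moves in a slot. With $e_1,e_2$ the unit vectors, the only transitions of $Q^t$ between distinct states are therefore
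\begin{equation}\label{eq:P}
P(x,x+e_k)=a_ks_k(x_k)\,s_l(x_l),\qquad P(x+e_k,x)=\theta_kb_k\,s_l(x_l),\qquad x\in\mathbb Z_{\ge0}^2 .
\end{equation}
These probabilities are positive, so the chain is irreducible. It is aperiodic because all nodes may be silent in a slot.

The other relay enters both probabilities in \eqref{eq:P} through the \emph{same} factor $s_l(x_l)$, which cancels from their ratio. Accordingly, let $w_k(n)=\rho_k^n/s_k(n)$, so that
\begin{equation}\label{eq:one}
w_k(n)\,a_ks_k(n)=w_k(n+1)\,\theta_kb_k,\qquad n\ge0 .
\end{equation}
Set $w(x)=w_1(x_1)w_2(x_2)$. Multiplying \eqref{eq:one}, at $n=x_k$, by $w_l(x_l)s_l(x_l)$ gives
\begin{equation}\label{eq:db}
w(x)\,P(x,x+e_k)=w(x+e_k)\,P(x+e_k,x).
\end{equation}
This is detailed balance. The total mass of $w$ is $W_1W_2$, where $W_k=\sum_nw_k(n)$ is a geometric series apart from its first term:
\begin{equation}\label{eq:W}
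W_k=1+\frac1{1-\theta_k}\sum_{n\ge1}\rho_k^n=
\begin{cases}\theta_k/(\theta_k-m_k),&\theta_k>m_k,\\ \infty,&\theta_k\le m_k.\end{cases}
\end{equation}

\subsubsection{The rates that appear in the stability region}
In the system $\mathcal S_k$ of~\cite{PPTA}, relay $R_k$ transmits with probability $\theta_k$ in every slot, using a dummy packet if it is empty. We need $\mathcal S_k$ only to identify its limiting arrival rate vector $\lambda^{(k)}$, in terms of which the result of~\cite{PPTA} is stated.

In $\mathcal S_k$, queue $l$ is a Markov chain by itself. It moves from $n$ to $n+1$ with probability $(1-\theta_k)a_ls_l(n)$, and back with probability $(1-\theta_k)\theta_lb_l$. By \eqref{eq:one}, Lemma~\ref{lem:rev} applies with the weights $w_l$. Hence the probability that $R_l$ transmits tends to $\theta_l(1-1/W_l)=\tau_l$, and
\begin{equation}\label{eq:dummy}
\lambda^{(k)}=(1-\theta_k)(1-\tau_l)\,(a_1,a_2).
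\end{equation}
For $k=1$ and $\theta_2>m_2$, these are the rates in~\cite[Eqs.~(6), (7), (14)]{PPTA}.

\subsection{Necessary and Sufficient Stability Conditions}\label{sec:stab}

In our notation, the region of~\cite[Eqs.~(17), (20)]{PPTA} is $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where
\begin{equation}\label{eq:R}
\mathcal R_k=\Bigl\{(\lambda_1,\lambda_2):\ \lambda_k<\theta_kb_k\Bigl(1-\frac{\lambda_l}{(1-\theta_k)b_l}\Bigr),\quad \lambda_l<\theta_l(1-\theta_k)b_l\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For the system of Section~\ref{sec:model}, the following are equivalent:
\begin{enumerate}
\item[(i)] both relay queues are stable;
\item[(ii)] both relay queues are substable;
\item[(iii)] $\theta_1>m_1$ and $\theta_2>m_2$;
\item[(iv)] $\lambda^{(1)}\in\mathcal R_1$ or $\lambda^{(2)}\in\mathcal R_2$.
\end{enumerate}
When they hold, both alternatives in (iv) hold, and the law of $Q^t$ converges to the product $\pi_1\otimes\pi_2$, where $\pi_k(n)=(1-m_k/\theta_k)\,\rho_k^n/s_k(n)$.
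\end{theorem}

\begin{proof}
By \eqref{eq:db} and Lemma~\ref{lem:rev},
\[
\Pr(Q^t=y)\longrightarrow\frac{w_1(y_1)}{W_1}\cdot\frac{w_2(y_2)}{W_2}\qquad\text{for every }y.
\]
If (iii) holds, the limit is the probability distribution $\pi_1\otimes\pi_2$ by \eqref{eq:W}. This gives (i), and hence (ii). If (iii) fails, the limit is zero. Then $\Pr(Q_1^t<n,\,Q_2^t<n)\to0$ for every $n$, so the queues cannot both be substable. Thus (i), (ii) and (iii) are equivalent.

For (iv), substitute \eqref{eq:dummy} into \eqref{eq:R}. The second inequality becomes $a_l(1-\tau_l)<\theta_lb_l$. If $\theta_l\le m_l$, this reads $\rho_l<1$ and is false. If $\theta_l>m_l$, it reads $b_lm_l<\theta_lb_l$ by \eqref{eq:id} and is true. In that case the first inequality becomes
\[
a_k(1-\theta_k)(1-m_l)<\theta_kb_k(1-m_l),
\]
which is $\rho_k<1$. So, for each $k$, the condition $\lambda^{(k)}\in\mathcal R_k$ is equivalent to (iii).
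\end{proof}

\begin{remark}
Avoiding a comparison with $\mathcal S_k$ also removes a difficulty. The argument in~\cite{PPTA} uses the claim that the queues of $\mathcal S_1$ are never shorter than the original ones. In this model, however, dummy packets block arrivals as well as departures. Starting from empty queues, $R_2$ holds a packet after one slot with probability $a_2$ in the original system, but only $(1-\theta_1)a_2$ in $\mathcal S_1$. So that comparison does not hold as stated, although the stability conditions drawn from it are correct.
\end{remark}

\subsection{Stability of Each Relay Separately}\label{sec:each}

Theorem~\ref{thm:main} concerns the pair of queues. Each threshold also governs its own queue when the other relay is overloaded.

\begin{proposition}\label{prop:each}
Let $\theta_l\in(0,1)$ be arbitrary. If $\theta_k>m_k$, queue $k$ is stable with limit law $\pi_k$. If $\theta_k\le m_k$, it is unstable, and $T^{-1}\sum_{t<T}\Pr(Q_k^t=n)\to0$ for every $n$.
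\end{proposition}

\begin{proof}
Take $k=1$. Suppose first that $\theta_1\le m_1$, and put
\[
f_T(n)=\frac1T\sum_{t<T}\mathbb E\bigl[s_2(Q_2^t)\,\mathbf 1\{Q_1^t=n\}\bigr].
\]
The numbers of steps of $Q_1$ from $n$ to $n+1$ and from $n+1$ to $n$ differ by at most one. Taking expectations gives
\[
\bigl|a_1s_1(n)f_T(n)-\theta_1b_1f_T(n+1)\bigr|\le1/T .
\]
By \eqref{eq:one}, every pointwise subsequential limit of $f_T$ is a multiple of $w_1$. Its mass is at most one and $W_1=\infty$, so it is zero. Since $s_2\ge1-\theta_2>0$, the stated averages tend to zero. Hence $\liminf_t\Pr(Q_1^t<n)=0$ for every $n$.

Now suppose that $\theta_1>m_1$. By Theorem~\ref{thm:main} we may assume $\theta_2\le m_2$. Then $P^t(x,y)\to0$, while detailed balance gives $P^t(x,y)\le w(y)/w(x)$. This bound is summable over the states $y=(n,0)$, so $\Pr(Q_2^t=0)\to0$ by dominated convergence.

Next, fix $z\in(1,1/\rho_1)$. In any state with $Q_1^t>0$, the conditional mean of $z^{Q_1^{t+1}-Q_1^t}$ is
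\[
1-s_2(Q_2^t)\,\theta_1b_1(1-1/z)(1-\rho_1z)\le1-\delta
\]
for a constant $\delta\in(0,1)$. Thus $\mathbb Ez^{Q_1^{t+1}}\le(1-\delta)\mathbb Ez^{Q_1^t}+z$. These expectations are therefore bounded, and the laws $\nu_t$ of $Q_1^t$ are tight.

Let $K$ be the transition matrix of queue $1$ in $\mathcal S_2$. In the original system, queue $1$ moves according to $K$ whenever $Q_2^t>0$. In total variation distance, for each fixed $L$, we therefore have
\[
\|\nu_{t+L}-\nu_tK^L\|\le\sum_{j=t}^{t+L-1}\Pr(Q_2^j=0)\longrightarrow0\qquad(t\to\infty).
\]
By Lemma~\ref{lem:rev}, $K^L(n,\cdot)\to\pi_1$ for each $n$. Tightness then gives $\sup_t\|\nu_tK^L-\pi_1\|\to0$ as $L\to\infty$. Hence $\nu_t\to\pi_1$.
\end{proof}

\subsection{Throughput Per User and Actual Arrival Rates}\label{sec:thr}

In the original system, the long-run probability that both relays are silent is
\begin{equation}\label{eq:sigma}
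\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\bigl[s_1(Q_1^t)s_2(Q_2^t)\bigr]=(1-\tau_1)(1-\tau_2).
\end{equation}
When both queues are stable, this follows from the product form, because $s_k$ has mean $1-m_k$ under $\pi_k$. Otherwise, say $\theta_1\le m_1$. By Proposition~\ref{prop:each}, we may then replace $s_1(Q_1^t)$ in the average by $1-\theta_1=1-\tau_1$, and the average of $\mathbb Es_2(Q_2^t)$ tends to $1-\tau_2$.

A packet leaves user $i$ when that user transmits alone and some node decodes it. The throughput of user $i$, defined in~\cite{PPTA} as the mean rate of these departures, is therefore exactly
\begin{equation}\label{eq:thr}
\mu_i=(1-\tau_1)(1-\tau_2)\,q_i\bigl[1-(1-p_{id})(1-p_{iR_1})(1-p_{iR_2})\bigr]\prod_{j\ne i}(1-q_j).
\end{equation}
The bounds in~\cite[Eqs.~(24), (25)]{PPTA} correspond to replacing each $\tau_k$ by $0$ or by $\theta_k$. When both queues are stable, $\tau_k=m_k$, so the throughput does not depend on $\theta_1$ or $\theta_2$.

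By \eqref{eq:sigma}, the actual long-run mean arrival rates at the relays are
\[
\lambda^*=(1-\tau_1)(1-\tau_2)\,(a_1,a_2).
\]
These can differ from \eqref{eq:dummy}, and the distinction matters for the region $\mathcal R$.

\begin{proposition}\label{prop:actual}
If $\lambda^*\in\mathcal R$, both queues are stable. The converse holds when $\theta_1+\theta_2\le1$.
\end{proposition}

\begin{proof}
Put $u_k=\lambda_k^*/b_k$ and $L_k=u_k/\theta_k+u_l/(1-\theta_k)$. Then $\lambda^*\in\mathcal R_k$ means that $L_k<1$ and $u_l<\theta_l(1-\theta_k)$. Since $a_k(1-\tau_k)\ge b_km_k\ge b_k\tau_k$, we have $u_k\ge\tau_k(1-\tau_l)$, with equality when $\theta_k>m_k$.

If the queues are not both stable, then $\tau_k=\theta_k$ for some $k$. This gives $L_k\ge(1-\tau_l)+\tau_l=1$, which excludes $\mathcal R_k$. It also gives $u_k\ge\theta_k(1-\theta_l)$, which excludes $\mathcal R_l$.

If both are stable, then $u_k=m_k(1-m_l)$, so $L_k$ is affine in each of $m_1$ and $m_2$. At the corners of $[0,\theta_1]\times[0,\theta_2]$ it takes the values $0$, $1$, $1$ and $\theta_l/(1-\theta_k)$. The last is at most $1$ when $\theta_1+\theta_2\le1$. As $(m_1,m_2)$ is an interior point, $L_1<1$ and $L_2<1$. Finally, $u_1\ge\theta_1(1-\theta_2)$ and $u_2\ge\theta_2(1-\theta_1)$ together would give $L_1\ge1$. So one of them fails, and $\lambda^*\in\mathcal R$.
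\end{proof}

\section{Numerical Results for the Collision Channel Model}\label{sec:num}

Take the unclustered parameters of~\cite[Table~I]{PPTA}: $q_i=p_{id}=0.25$, $p_{iR_k}=p_{R_kd}=0.9$ and $\theta_k=0.85$. Then $a_k/b_k=11N/80$ and $m_k=11N/(80+11N)$. By Theorem~\ref{thm:main}, the queues are stable exactly when $N\le41$. The following values are computed from the formulas above and rounded.

\begin{center}
\begin{tabular}{c|c|c|c}
\hline
$N$ & Threshold $m_k$ & $\lambda_k^*/b_k$ & Throughput $\mu_i$\\
\hline
2 & 0.2157 & 0.1692 & 0.1145\\
4 & 0.3548 & 0.2289 & 0.0436\\
8 & 0.5238 & 0.2494 & 0.0075\\
\hline
\end{tabular}
\end{center}

Membership of $\lambda^*$ in $\mathcal R$ requires $\lambda_k^*/b_k<0.85\cdot0.15=0.1275$ for at least one $k$. All three systems in the table are stable, yet their actual rates lie outside $\mathcal R$. The converse in Proposition~\ref{prop:actual} is thus false without a restriction on $\theta_1+\theta_2$. The equivalence in Theorem~\ref{thm:main}, which uses the rates $\lambda^{(k)}$ as~\cite{PPTA} does, needs no such restriction.

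\section{Conclusions}\label{sec:concl}

On the collision channel without clustering, each relay freezes the other's queue while it transmits. The joint queue length is therefore reversible, and the stability conditions of~\cite{PPTA} say that its invariant measure has finite mass. The same calculation shows that stable relay queues are independent in steady state, and it gives the throughput in closed form. Under clustering or multi-packet reception, a relay need not affect the other's arrivals and departures by the same factor, and we make no claim about those models.

\end{document}
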